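# Optimal Approximation of Tour Covers and Traveling Tourist Tours in Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed walk in a graph is a *tour cover* if it visits an endpoint of every edge, and a *tourist tour* if its vertices dominate the graph. Both notions come from network testing. The best known approximation factors for the shortest such walks have been essentially $3$ and $2\ln\Delta$ respectively, where $\Delta$ is the maximum degree. We determine the approximation threshold of both problems on unweighted undirected graphs.

For tour cover we give a polynomial time algorithm with factor $2+8/\log_2 n$. Assuming the Unique Games Conjecture, we show that every constant factor below $2$ is NP-hard.

For the traveling tourist problem we obtain a factor of $(1+\epsilon)\ln\Delta+17$ in time $\Delta^{O(1/\epsilon)}n^{O(1)}$. The leading constant cannot go below $1$ unless $P=NP$. Under the randomized Gap Exponential Time Hypothesis, the exponent $O(1/\epsilon)$ is optimal as well. Under the randomized Exponential Time Hypothesis, no polynomial time algorithm achieves $(1+o(1))\ln n$, although this factor is achievable for connected dominating sets.

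## 1 Introduction

The *traveling tourist problem* asks for a shortest closed walk in a graph that passes within distance one of every vertex. The *tour cover problem* asks for a shortest closed walk that touches every edge. The vertices visited form a connected dominating set in the first problem and a connected vertex cover in the second.

Guha and Khuller [12] approximate the tourist problem by finding a small connected dominating set and walking around a spanning tree of it. They find such a set within a factor of $\ln\Delta+3$. Ruan et al. [28] improved this to $\ln\Delta+2$ (see also [8]). The walk uses each tree edge twice, so the factor for the tour is $2\ln\Delta+O(1)$. Set cover gives a lower bound of only half as much.

For tour cover, walking around Savage's connected vertex cover [29] gives a factor of $4$. Arkin, Halldórsson and Hassin [1] gave the first constant factor for edge weighted graphs. Könemann, Konjevod, Parekh and Sinha [19] reduced it to $3$ by rounding a linear program and applying Christofides' algorithm. Apart from the minute gain available by substituting the bound of [15] in the last step, we know of no better factor, even for unweighted graphs. Frei et al. [11] study continuous versions of both problems.

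All of these bounds multiply two losses: one for choosing the vertices and one for arranging them into a tour. We ask whether the second loss is necessary. In unweighted graphs it can be made to vanish for tour cover. For the tourist it can be made arbitrarily small, but only by raising the exponent of the running time, under the hypotheses stated below.

### 1.1 Our Results

All our results concern unweighted undirected graphs.

Our first algorithm finds a tour cover within a factor of $2+8/\log_2 n$ in polynomial time (Theorem 2.2). The guarantee holds even against the size of a minimum connected vertex cover. We prove that a factor of $2-\epsilon$ is NP-hard under the Unique Games Conjecture (Theorem 5.1). A proof of that conjecture has been announced in [23]. Granting it, the threshold is exactly $2$ unless $P=NP$.

Our second algorithm finds a tourist tour within a factor of $(1+5/t)\ln\Delta+17$ in time $\Delta^t n^{O(1)}$, for any integer $t\ge1$ (Theorem 3.2). The method extends to dominating a specified subset of vertices, and to a tourist who has no map of the graph (Section 4).

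We then show that this tradeoff is the right one (Theorem 5.4). Under randomized Gap-ETH there is a constant $c_0>0$ such that, for every $t$, no $O(n^t)$ time algorithm achieves $(1+c_0/t)\ln n$. Thus time $n^{\Theta(1/\epsilon)}$ is necessary and sufficient for a factor of $(1+\epsilon)\ln n$. Under randomized ETH the lower bound holds with $c_0/t^3$ in place of $c_0/t$. Under either hypothesis, the tourist problem is therefore strictly harder to approximate than the connected dominating set problem.

We do not improve the factor for edge weighted tour cover. Its threshold remains open.

### 1.2 Preliminaries

The graph $G=(V,E)$ is connected and has $n$ vertices. A vertex *dominates* itself and its neighbors. A *tour* is a closed walk, which may repeat vertices and edges. Its length is the number of edges traversed. The optimal lengths for the two problems are denoted $OPT_{TC}$ and $OPT_{TT}$.

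Our algorithms first check whether a single vertex is a solution, and we assume in their analysis that it is not. The optimum is then at least $2$, and is at least the number of distinct vertices on an optimal tour.

A connected multigraph with even degrees has an Euler tour, so it suffices to construct such a multigraph. If $T$ is a tree and $J$ is an even-sized set of its vertices, then some subset of the edges of $T$ has odd degree exactly at $J$. To obtain it, take each edge whose removal leaves an odd number of vertices of $J$ on each side.

A *Steiner tree* is a tree containing a given set of required vertices. The minimum number of edges in such a tree can be approximated within a factor of $2$ in polynomial time [20]. Given a tree decomposition with bags of size at most $w$, a minimum Steiner tree can be found deterministically in time $2^{O(w)}n^{O(1)}$ [5].

We use the randomized forms of two hypotheses about 3CNF formulas with $m$ clauses.

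* **ETH** [13]. For some $c>0$, no bounded-error algorithm decides satisfiability in time $O(2^{cm})$.
* **Gap-ETH** [6, 21]. For some $c,\delta_0>0$, no bounded-error algorithm running in time $O(2^{cm})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0m$ clauses.

In Gap-ETH we may assume that every variable has at most $b$ occurrences, for a constant $b$, by the linear size reduction of [24].

### 1.3 Applications

Paul and Miller [26] use such tours to locate faults in a network; see also [12]. A test moves through the network and checks the immediate surroundings of each node it reaches. Checking all nodes calls for a tourist tour, and checking all links calls for a tour cover. Our results apply when the cost of a test is its number of hops.

## 2 Algorithm I: Tour Covers

We first look at why the simplest method loses a factor of four. Take a cycle $u_1,\ldots,u_d$, and for each $i$ add a vertex $v_i$ adjacent to $u_i$ and $u_{i+1}$ (indices modulo $d$). The original cycle is a tour cover of length $d$. A depth first search may follow the path $u_1,v_1,u_2,\ldots,v_d$. Walking around its non-leaf vertices then costs $4d-4$.

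One factor of two comes from taking too many vertices, and the other from doubling a tree. We arrange that no vertex suffers both losses. A long cycle can be toured without doubling, and every vertex cover contains at least half of its vertices. Once we can find no more long cycles, the rest of the graph has small treewidth. There we can choose the vertices optimally, and so we can afford to double.

The ingredients have been used separately before. Removing subgraphs on which the optimum must pay its share is the local ratio method [3]. The fact that depth first search yields either a long cycle or a narrow tree decomposition is from [10, 4]. Long cycles joined by a doubled tree appear in work on graph TSP, for example [30].

The algorithm has an integer parameter $L\ge3$.

**Step 1.** Start with $U=\emptyset$ and compute a depth first search forest of $G-U$. If some back edge closes a cycle with at least $L$ vertices, add the vertices of that cycle to $U$ and repeat. Let $Z_1,\ldots,Z_q$ be the cycles found.

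**Step 2.** Merge $U$ into a single vertex $r$. Call a set $X\subseteq V-U$ an *extension* if it covers all edges of $G-U$ and $X\cup\{r\}$ induces a connected subgraph of the merged graph. Find a smallest extension $X$. (If $U=\emptyset$, omit $r$, so that $X$ is a minimum connected vertex cover.)

**Step 3.** Start with $Y=\emptyset$. While $G[U\cup X\cup Y]$ is disconnected, add to $Y$ a vertex adjacent to two of its components.

**Step 4.** In $G[U\cup X\cup Y]$, contract each cycle $Z_i$ separately and take a spanning tree. Output an Euler tour of the multigraph consisting of one copy of each cycle and two copies of each tree edge.

**Lemma 2.1** *Step 2 can be carried out in time $2^{O(L)}n^{O(1)}$.*

*Proof:* Consider the last forest computed in Step 1. Every edge of $G-U$ joins a vertex to an ancestor at most $L-2$ levels above it. Give each vertex a bag containing itself, its $L-2$ nearest ancestors (or all of them, if there are fewer), and $r$. Link the roots of the forest by a path. This is a tree decomposition of the merged graph with bags of size at most $L$.

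For each edge $e=uv$ of $G-U$, add a new vertex $t_e$ adjacent to $u$ and $v$. Attach the bag $\{u,v,t_e\}$ to a bag containing $u$ and $v$. Declare $r$ and all the $t_e$ to be required.

If $X$ is an extension, then $X$ together with the required vertices induces a connected graph. Conversely, suppose that this induced graph is connected. Then every $t_e$ has a neighbor in $X$, so $X$ covers $G-U$. Any path through $t_e$ can use $e$ instead, so $X\cup\{r\}$ is connected. Hence the non-required vertices of a minimum Steiner tree form a smallest extension. We find this tree using [5]. □

**Theorem 2.2** *Let $C$ be a minimum connected vertex cover of an unweighted graph. Algorithm I runs in time $2^{O(L)}n^{O(1)}$ and finds a tour cover of length at most*

$$\left(2+\frac8L\right)|C|\ \le\ \left(2+\frac8L\right)OPT_{TC}.$$

*In particular, a factor of $2+8/\log_2 n$ is achievable in polynomial time.*

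*Proof:* The vertices of an optimal tour form a connected vertex cover, so $|C|\le OPT_{TC}$. If $q=0$, the output has length $2(|C|-1)$. Assume that $q\ge1$.

The set $U\cup X$ is a vertex cover of $G$. Since $X$ is an extension, each component of $G[U\cup X]$ meets $U$, and so contains one of the cycles. There are therefore at most $q$ components.

Suppose the current subgraph in Step 3 is disconnected. Take a shortest path of $G$ joining two different components. Its interior vertices lie outside the vertex cover, so no two of them are adjacent. The path thus has exactly one interior vertex. Hence Step 3 succeeds, and $|Y|\le q-1$.

The multigraph in Step 4 is connected, has even degrees, and spans a vertex cover. The tree has $q+|X|+|Y|-1\le |X|+2q$ edges. The cycles are vertex disjoint, so $q\le |U|/L$. The length of the tour is therefore at most

$$|U|+2|X|+4q\ \le\ \left(1+\frac4L\right)|U|+2|X|.\tag{1}$$

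We now bound $|C|$ from below. A vertex covers at most two edges of a cycle, so $|C\cap Z_i|\ge|Z_i|/2$ for every $i$. In particular $C$ meets $U$. The image of $C$ in the merged graph is then $(C-U)\cup\{r\}$, and it is connected. Also, $C-U$ covers $G-U$. Thus $C-U$ is an extension, and $|C-U|\ge|X|$. This gives

$$|C|\ \ge\ \frac{|U|}2+|X|.\tag{2}$$

The bound follows from (1) and (2). For polynomial time, take $L=\lceil\log_2n\rceil+2$. □

**Remark:** The proof uses unit lengths when it charges the edges of $Z_i$ to the vertices of $C\cap Z_i$. With arbitrary lengths, an optimal tour might reach those vertices along much shorter edges.

## 3 Algorithm II: Tourist Tours

A greedy algorithm that picks single vertices may need two edges for each of them, one to arrive and one to leave. We instead pick walks with $t$ vertices, and show that each can be included in the tour using $t+1$ edges. To do so, we attach the ends of all the walks to a small set of *hubs*. Only a tree connecting the hubs has to be doubled.

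Greedy selection of connected pieces of bounded size was used for connected dominating sets by Du et al. [8]. The doubly logarithmic cost of our hubs parallels the bound $H(\Delta)+H(H(\Delta))$ mentioned in [12], where $H$ is the harmonic function.

We first examine all tours with fewer than $t$ edges, and return a shortest dominating one if there is any. Otherwise we run the following steps for every integer $p$ with $\max(t,2)\le p\le2n$, and return the best result. A vertex is *white* if no walk chosen so far dominates it.

**Step 1.** While more than $p$ vertices are white, choose a walk with $t$ vertices (repetitions allowed) that dominates the largest number of white vertices.

**Step 2.** Let $B$ consist of the remaining white vertices and the ends of the chosen walks. Build a set $A$ of hubs by repeatedly adding a vertex that dominates the most vertices of $B$ not yet dominated by $A$. Stop when $A$ dominates $B$.

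**Step 3.** Find a Steiner tree $T$ for $A$ within a factor of $2$.

**Step 4.** Extend each chosen walk by at most one edge at each end, so that both ends are hubs. Take the union of these walks and $T$, with multiplicities. Add a second copy of some edges of $T$ to make all degrees even, and output an Euler tour.

In Step 4, every vertex of odd degree lies in $T$, so the parity correction exists. The multigraph is connected and its vertices dominate $G$. Each run therefore produces a tourist tour. We analyze the run with $p=OPT_{TT}$.

**Lemma 3.1** *The number $s$ of walks chosen in Step 1 is at most $(p/t)\ln\Delta+1$.*

*Proof:* Write an optimal tour as a cyclic sequence of $p\ge t$ vertices, and consider its $p$ windows of $t$ consecutive vertices. Every white vertex is dominated by at least $t$ windows. Some window therefore dominates at least a $t/p$ fraction of the white vertices, and the chosen walk does at least as well. After $i$ iterations, at most $ne^{-it/p}$ vertices are white.

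Every vertex of $G$ has a neighbor on the optimal tour, so $n\le\Delta p$. Thus at most $p$ vertices are white once $i\ge(p/t)\ln\Delta$. □

**Theorem 3.2** *For an unweighted graph and any integer $t\ge1$, Algorithm II runs in time $\Delta^tn^{O(1)}$ and has an approximation factor of at most*

$$\left(1+\frac1t\right)\ln\Delta+4\ln\left(2+\frac{2\ln\Delta}t\right)+14\ \le\ \left(1+\frac5t\right)\ln\Delta+17 .$$

*Proof:* There are at most $n\Delta^{t-1}$ walks with $t$ vertices, which gives the running time.

Let $\lambda=\ln(2+2(\ln\Delta)/t)$. By Lemma 3.1 and $p\ge2$, we have $|B|\le2s+p\le pe^\lambda$. The optimal tour dominates $B$ with at most $p$ vertices. Each new hub therefore dominates at least a $1/p$ fraction of what remains of $B$. After $\lceil p\lambda\rceil$ hubs at most $p$ vertices remain, so

$$|A|\le p\lambda+1+p\le p(\lambda+2).$$

Every hub is within distance one of the optimal tour. Hence $A$ has a Steiner tree with at most $|A|+p$ edges, and $T$ has at most $2p(\lambda+3)$ edges.

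Each extended walk has at most $t+1$ edges, and each edge of $T$ is added at most twice. Since $t+1\le2p$, the total length is at most

$$(t+1)s+4p(\lambda+3)\ \le\ p\left[\left(1+\frac1t\right)\ln\Delta+4\lambda+14\right].$$

The second bound follows from $\lambda\le\ln2+(\ln\Delta)/t$. □

**Remark:** With $t=\lceil\ln\Delta\rceil$ the factor is at most $\ln\Delta+21$. The running time is then polynomial whenever $\Delta\le2^{O(\sqrt{\log n})}$. Theorem 5.4 shows that, under ETH, this cannot be extended to all degrees.

## 4 Generalizations

### 4.1 Dominating a Subset of Vertices

Suppose the tour has to dominate only a specified set $S$. Let $\kappa$ be the largest number of vertices of $S$ dominated by one vertex.

**Theorem 4.1** *In an unweighted graph, a shortest tour dominating $S$ can be approximated within a factor of $(1+11/t)\ln\kappa+29$ in time $\Delta^tn^{O(1)}$.*

*Proof:* Run Algorithm II with only the vertices of $S$ initially white. Trim each chosen walk until its first and last vertices each dominate a vertex of $S$. Then extend each end by at most one edge so that it lies in $S$. This ensures that $B\subseteq S$.

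Let $p$ be the optimal length and let $\lambda=\ln(2+2(\ln\kappa)/t)$. Since $|S|\le\kappa p$, the previous arguments give $s\le(p/t)\ln\kappa+1$ and $|A|\le p(\lambda+2)$. Every hub is now within distance two of the optimal tour, so $T$ has at most $2(2|A|+p)$ edges. Each walk contributes at most $t+3$ edges. The total is at most

$$(t+3)s+8|A|+4p\ \le\ p\left[\left(1+\frac3t\right)\ln\kappa+8\lambda+23\right].$$

Now use $\lambda\le\ln2+(\ln\kappa)/t$. □

### 4.2 A Tourist Without a Map

The look-ahead rule in the first algorithm of [12] inspects the adjacency lists of vertices within distance two of those already chosen. Algorithms with such local information are studied in [18]. They are not charged for moving from one chosen vertex to the next.

We give the same information to a tourist who pays for every move. The graph is initially unknown. At each vertex, the tourist learns the adjacency lists of all vertices within distance two, with their identities.

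**Theorem 4.2** *In an unweighted graph that is not dominated by a single vertex, such a tourist can achieve the factor of Theorem 3.2 plus $6$, from any starting vertex, using $\Delta^tn^{O(1)}$ computation.*

*Proof:* Maintain a set $P$ of centers, initially containing the starting vertex. At a center $v$, look for a vertex at distance three from $v$ and at distance at least three from all centers. The tourist can do this because it knows the ball of radius three around each center. If there is such a vertex, walk to it, make it a center, process it recursively, return to $v$, and look again.

At the end, every vertex is within distance two of $P$. Otherwise some vertex would be at distance exactly three from $P$, and its nearest center would not have been finished. Thus the tourist is back at the start and knows all of $G$.

No vertex dominates two centers, so $|P|\le OPT_{TT}$. The exploration costs $6(|P|-1)$. The tourist now computes a tour by Algorithm II and follows it, using at most two more edges to join it and to return. □

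## 5 Lower Bounds

### 5.1 Hardness Result for Tour Cover

Hardness of vertex cover does not transfer directly to unweighted tours. A small cover may cost two edges per vertex to visit, while a large one costs only one. We need hard instances whose small covers can be split into a few paths.

We use the following form of the reduction of Khot and Regev [17]. For $F\subseteq[R]$ let $\mu_\rho(F)=\rho^{|F|}(1-\rho)^{R-|F|}$. Assume the Unique Games Conjecture, and fix a small rational $\delta>0$ and $\rho=1/2-\delta$. Then there are a constant $R$ and a polynomial time reduction from 3SAT to graphs on vertex sets $I\times2^{[R]}$, in which $(x,F)$ has weight $\mu_\rho(F)/|I|$, with these properties.

* If the formula is satisfiable, there are $I_0\subseteq I$ with $|I_0|\ge(1-\delta)|I|$ and labels $\ell(x)\in[R]$ such that $\{(x,F):x\in I_0,\ \ell(x)\in F\}$ is independent.
* Otherwise every independent set has weight at most $\delta$.

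**Theorem 5.1** *Assuming the Unique Games Conjecture, for every $\epsilon>0$ it is NP-hard to approximate unweighted tour cover within a factor of $2-\epsilon$.*

*Proof:* Choose a constant $Q\ge3^R/\delta$ for which all the numbers of copies below are integers. Replace each vertex $(x,F)$ by $Q\mu_\rho(F)$ copies, making $n_0=Q|I|$ copies in all. Join copies of adjacent vertices. Also join distinct copies of $(x,F)$ and $(x,F')$ whenever $F\cap F'=\emptyset$. Finally, add a vertex $z$ adjacent to all others.

Suppose the formula is unsatisfiable. The copies missed by a tour cover are independent, and so are the vertices they came from. At most $\delta n_0$ copies are missed, and the tour has length at least $(1-\delta)n_0$.

Suppose the formula is satisfiable. The copies of the given independent set remain independent, because two sets containing $\ell(x)$ are not disjoint. It suffices to visit $z$ and all the other copies.

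Fix $x\in I_0$. We must visit the $Q(1-\rho)$ copies of the vertices $(x,F)$ with $\ell(x)\notin F$. Define a distribution $\nu$ on ordered pairs $(F,F')$ of disjoint subsets of $[R]-\{\ell(x)\}$. Each element independently goes into $F$ with probability $\rho$, into $F'$ with probability $\rho$, and into neither otherwise. Both marginals give a set $F$ probability $\mu_\rho(F)/(1-\rho)$.

We can therefore partition the copies to be visited into groups, one for each ordered pair $(F,F')$. The group has $Q(1-\rho)\nu(F,F')/2$ copies of $(x,F)$ and equally many further copies of $(x,F')$. Each group spans a balanced complete bipartite graph and so has a Hamiltonian path. Visiting the group from $z$ and returning costs its size plus one. There are at most $3^R$ groups, so the cost for $x$ is at most $Q(1-\rho)+3^R$.

For $x\notin I_0$, the same construction on all of $[R]$ visits all $Q$ copies at cost at most $Q+3^R$. The whole tour has length at most $(1-\rho+2\delta)n_0=(1/2+3\delta)n_0$. The ratio $(1-\delta)/(1/2+3\delta)$ tends to $2$ as $\delta\to0$. □

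### 5.2 Hardness Results for the Traveling Tourist Problem

The leading constant is settled by a variant of the reduction in [12]. Given a set cover instance, make the sets a clique and join each element to the sets containing it. A cover gives a tourist tour of no greater length. A tourist tour of positive length gives a cover of size at most that length, after replacing each visited element by a set containing it. Set cover is NP-hard to approximate within $(1-\epsilon)\ln n$, where $n$ is the size of the instance [7, 22]. The same therefore holds for the tourist problem.

To bound the running time from below, we combine two set systems built from one formula with $m$ clauses. The *outer* system supplies the factor $\ln n$. The *inner* system makes it hard to find $k$ vertices that can share the cost of one detour without waste.

Throughout, $k$ is a fixed integer and $o(1)$ refers to $m\to\infty$. We add fewer than $k$ trivial clauses so that $k$ divides $m$; in Gap-ETH, halving $\delta_0$ absorbs this. Put

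$$u=k\cdot8^{m/k}.$$

The outer system is Feige's construction [9], in the form used by Moshkovitz [22]. We include the proof because we need a universe of a prescribed exponential size.

**Lemma 5.2** *Fix $\alpha\in(0,1/2)$. In randomized time $u^{1+o(1)}$ one can construct a number $K$ and a system of $u^{o(1)}$ sets on a universe $\mathcal U$ of size $u^{1+o(1)}$ with the following properties. If the formula is satisfiable, $K$ of the sets cover $\mathcal U$. Otherwise, with probability $1-o(1)$, every cover has more than $(1-2\alpha)K\ln u$ sets.*

*Proof:* Let $D=\lceil2/\alpha\rceil$, $d=(1-\alpha)D\ln u$ and $\gamma=\alpha/(2D^2d^2)$. Note that $1/\gamma=O(m^2)$.

By the PCP theorem [2] and parallel repetition [27], we can construct a projection game of size $m^{O(\log(1/\gamma))}=u^{o(1)}$, in time of the same order. It consists of a biregular bipartite graph with sides $W$ and $W'$, label sets $\Sigma$ and $\Sigma'$ of size $(1/\gamma)^{O(1)}$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. An edge is satisfied if its map sends the label of its end in $W$ to the label of its end in $W'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\gamma$ fraction.

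For each $\sigma\in\Sigma'$ choose an independent uniformly random function $h_\sigma:[u]\to[D]$. Call $h_\sigma^{-1}(i)$ the *part* $(\sigma,i)$. We claim that with probability $1-o(1)$:

(P) No collection of at most $d$ parts with distinct labels $\sigma$ covers $[u]$.

A fixed collection misses each point independently with probability at least

$$(1-1/D)^d\ \ge\ e^{-d/(D-1)}\ \ge\ u^{-(1-\alpha/2)}.$$

It therefore covers $[u]$ with probability at most $\exp(-u^{\alpha/2})$. There are at most $(D|\Sigma'|+1)^d=\exp(m^{O(1)})$ collections, and the claim follows by a union bound.

A *test* is a vertex of $W'$ together with a sequence $e_1,\ldots,e_D$ of edges incident to it, repetitions allowed. Let $w_i$ be the end of $e_i$ in $W$. The universe consists of one copy of $[u]$ for each test. There is one set for each pair $(w,\tau)\in W\times\Sigma$. For every test and every position $i$ with $w_i=w$, this set contains the part $(\pi_{e_i}(\tau),i)$ of that test's copy. Let $K=|W|$. The sizes are as claimed.

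Given a labeling that satisfies all edges, take the corresponding $K$ sets. In each test they include all $D$ parts of one label, so they cover $\mathcal U$.

Now suppose that (P) holds and that there is a cover with at most $(1-2\alpha)K\ln u$ sets. Let $\Lambda(w)$ be the list of labels $\tau$ for which $(w,\tau)$ is in the cover. In a uniformly random test each $w_i$ is uniform in $W$. By Markov's inequality, $\sum_i|\Lambda(w_i)|\le d$ with probability at least $1-\frac{1-2\alpha}{1-\alpha}\ge\alpha$.

In any such test, (P) implies that the cover uses two different parts with the same label. Hence there are fixed positions $i\ne j$ for which the following event has probability at least $\alpha/D^2$: both lists have size at most $d$, and $\pi_{e_i}(\Lambda(w_i))$ meets $\pi_{e_j}(\Lambda(w_j))$.

Label each $w\in W$ by a random member of its list. Label each vertex of $W'$ by choosing a random incident edge and projecting a fresh random member of the list at its other end. Use an arbitrary label when a list is empty. A random edge, paired with the edge chosen at its end in $W'$, is distributed as $(e_i,e_j)$. The expected fraction of satisfied edges is thus at least $\alpha/(D^2d^2)>\gamma$, and the formula is satisfiable. □

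We call the elements of the inner system *features*. Splitting a formula into blocks follows [25], and comparing blocks by means of a code follows [16].

**Lemma 5.3** *In time $u^{1+o(1)}$ one can construct a set $\Phi$ of $\Theta(m)$ features and at most $u$ subsets of $\Phi$, each of size at most $|\Phi|/k$, with the following properties. On a yes-instance, $k$ of the subsets cover $\Phi$. On a no-instance, any $k$ or fewer cover at most $(1-\delta)|\Phi|$ features. Here:*

*(a) for the Gap-ETH problem, $\delta>0$ is a constant independent of $k$;*

*(b) for 3SAT, $\delta=\Omega(1/k^2)$.*

*Proof:* Split the clauses into $k$ blocks of $m/k$ clauses each.

(a) By repeating literals, assume that each clause has three occurrences of variables. Order the occurrences of each variable cyclically, and write $o^+$ for the successor of $o$. Create one feature for each clause, and features $(o,0)$ and $(o,1)$ for each occurrence $o$. Thus $|\Phi|=7m$.

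A *local assignment* for a clause gives values to its three occurrences so that some literal is true. It covers the feature of the clause. For each occurrence $o$ to which it gives value $v$, it also covers $(o,v)$ and $(o^+,1-v)$. An inner set is obtained by picking a block and one local assignment for each clause in it. There are at most $k7^{m/k}$ inner sets, each of size at most $7m/k$. A satisfying assignment gives $k$ sets that cover $\Phi$.

Suppose that at most $k$ sets leave $f$ features uncovered. These sets supply at most $m$ local assignments. At most $f$ clauses receive none, and therefore at most $f$ clauses receive more than one. Call a variable *bad* if it occurs in one of these clauses or if one of its features is uncovered. There are at most $7f$ bad variables.

For any other variable, each occurrence receives exactly one value. Both features of $o^+$ are covered, which forces $o$ and $o^+$ to have the same value. So all occurrences of the variable agree. These values satisfy every clause with no bad variable. On a no-instance we get $7bf\ge\delta_0m$, and we may take $\delta=\delta_0/(49b)$.

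(b) Encode assignments to all the variables by an explicit binary code of length $q=\Theta(m)$ and constant relative distance $\delta_1>0$ [14]. Create $q$ private features for each block. For each pair of blocks $i<j$, create the features $(i,j,h,v)$ with $h\in[q]$ and $v\in\{0,1\}$. Thus $|\Phi|=k^2q$.

There is an inner set for each block $i$ and each assignment to its variables that satisfies its clauses. This set contains the private features of $i$. For each $j\ne i$, restrict the assignment to the variables shared with block $j$, set all other variables to zero, and encode the result as $y$. The set contains the $q$ features $(i,j,h,y_h)$ if $i<j$, and the $q$ features $(j,i,h,1-y_h)$ if $j<i$. There are at most $k8^{m/k}$ sets, each of size $kq$. A satisfying assignment gives $k$ sets that cover $\Phi$.

Take at most $k$ sets for an unsatisfiable formula. If some block is not represented, its $q$ private features are uncovered. Otherwise there is exactly one set per block, and two of them disagree on a shared variable. Their codewords differ in at least $\delta_1q$ positions, each of which leaves a feature uncovered. We may take $\delta=\delta_1/k^2$. □

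**Theorem 5.4** *For the traveling tourist problem in unweighted graphs, the following hold.*

*(a) Under randomized Gap-ETH, there is a constant $c_0>0$ such that for every integer $t\ge1$, no $O(n^t)$ time algorithm has approximation factor $(1+c_0/t)\ln n$.*

*(b) Under randomized ETH, the same holds for the factor $(1+c_0/t^3)\ln n$. In particular, no polynomial time algorithm has factor $(1+o(1))\ln n$.*

*Proof:* Let $c$ be the constant in the hypothesis, and put $k=\lceil10t/c\rceil$. Build the appropriate inner system, with gap $\delta\in(0,1)$. Let $\eta=\delta/(k+1)$, and build the outer system with $\alpha=\eta/10$. If either system has an element that lies in no set, the formula is unsatisfiable and we stop.

Construct a graph as follows.

* For each outer set $S$ there is a clique, with one vertex $(S,a)$ for each inner set $a$.
* A vertex $z$ is adjacent to all clique vertices.
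* For each $\omega\in\mathcal U$ and $\phi\in\Phi$ there is an *element vertex* $(\omega,\phi)$. It is adjacent to $(S,a)$ exactly when $\omega\in S$ and $\phi\in a$.

There are no other edges. The graph is connected and has $n=u^{1+o(1)}$ vertices.

On a yes-instance, take an outer cover of size $K$ and an inner cover $a_1,\ldots,a_k$. For each $S$ in the outer cover, walk from $z$ through $(S,a_1),\ldots,(S,a_k)$ and back to $z$. This tour dominates the graph, so

$$OPT_{TT}\le(k+1)K.\tag{3}$$

Now take a no-instance for which the conclusion of Lemma 5.2 holds, and consider any tourist tour, of length $\ell$. Write it as a sequence of $\ell+1$ vertices. For each clique $S$ that it enters, let $j_S$ be the number of distinct vertices visited there. Let $f_S$ be the fraction of $\Phi$ covered by the corresponding inner sets.

There are no edges between different cliques. So the first visit to each clique, except possibly the earliest clique, is immediately preceded by a vertex outside all cliques. Summing over the cliques entered,

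$$\sum_S(j_S+1)\le\ell+2.\tag{4}$$

We also have

$$(k+1+\delta)f_S\le j_S+1.\tag{5}$$

If $j_S\ge k+1$, this follows from $f_S\le1$. If $j_S\le k$, Lemma 5.3 gives $kf_S\le j_S$ and $(1+\delta)f_S\le(1+\delta)(1-\delta)\le1$, and we add the two inequalities.

Fix a feature $\phi$. Take every outer set $S$ for which some visited vertex $(S,a)$ has $\phi\in a$. For each visited element vertex $(\omega,\phi)$, also take one outer set containing $\omega$. The tour dominates all vertices $(\omega,\phi)$, so these sets cover $\mathcal U$. Their number therefore exceeds $(1-2\alpha)K\ln u$.

The tour visits at most $\ell+1$ element vertices. Averaging over $\phi$ and using (4) and (5), we obtain

$$(1-2\alpha)K\ln u\ \le\ \sum_Sf_S+\frac{\ell+1}{|\Phi|}\ \le\ (\ell+2)\left(\frac1{k+1+\delta}+\frac1{|\Phi|}\right).$$

Since $|\Phi|\to\infty$ and $\ln u=(1-o(1))\ln n$, for large $m$ this gives

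$$\ell\ \ge\ \left(1-\frac\eta5-o(1)\right)(1+\eta)(k+1)K\ln n\ >\ \left(1+\frac\eta2\right)(k+1)K\ln n.\tag{6}$$

By (3) and (6), an algorithm with factor $(1+\eta/2)\ln n$ distinguishes the two cases. If it runs in time $O(n^t)$, then constructing the graph and running the algorithm takes time

$$O(n^{3t})=2^{(9t/k+o(1))m}\le2^{(0.9c+o(1))m}.$$

This contradicts the hypothesis. Finally, $\eta=\Omega(1/t)$ in case (a) and $\eta=\Omega(1/t^3)$ in case (b). □
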